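# Annealed Norm-Product Belief Propagation: Convergence of the Messages to an Optimal Max-Product Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex-max-product of Hazan and Shashua is the zero-temperature case of their norm-product algorithm. Its convergence theorem concerns only the dual objective, gives no rate, and allows the limit to miss the optimum of the linear-programming (LP) relaxation. We strengthen it for positive potentials, on every factor graph and for all convex counting numbers, including those with conditional entropies. First, the messages of the convex-max-product follow a path of finite length and converge to a fixed point. Second, if the temperature is multiplied after each sweep by a constant close enough to one, the messages converge *linearly* to a fixed point of the convex-max-product which *solves the dual LP*. The rate does not depend on the potentials. Third, the schedule $1/t$, which needs no tuning, also leads to an optimal fixed point, and its beliefs converge to the LP solution of largest approximate entropy. No summable schedule fixed in advance reaches the optimum for all potentials.

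## I. Introduction

Finding a most probable (MAP) assignment of a graphical model is NP-hard, and large instances are commonly approached through an LP relaxation. The dual of this relaxation can be improved one block at a time by passing messages on the factor graph. Hazan and Shashua [1] unified many such schemes in the *norm-product* algorithm, which has a temperature $\epsilon$ and counting numbers $c_\alpha,c_i,c_{i\alpha}$. Their Theorem 1 states that the *convex-max-product*, the case $\epsilon=0$, $c_\alpha>0$, $c_i,c_{i\alpha}\ge0$, is convergent. Its proof shows that the dual values converge. It leaves open whether the messages converge, and how fast, and the limiting value need not be optimal.

For related zero-temperature algorithms, the iterates were long known only to approach a locally consistent set [2], [3], [4]. The strongest result we know is due to Voráček and Werner [5]. They proved that max-sum diffusion and max-marginal averaging converge to a fixed point, and that the updates fall below $\delta$ within $O(1/\delta)$ iterations. This fixed point need not be optimal, and their rate does not bound the distance to it. Their updates average max-marginals, as the convex-max-product does when $c_{i\alpha}=0$. When $c_{i\alpha}>0$, the setting in which [1] represents tree-reweighted free energies, the update has a different form.

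A positive temperature removes the non-optimal fixed points. Lowering it gradually was proposed by Johnson et al. [6]. Savchynskyy et al. [7] proved convergence to the optimum, without a rate, for a rule driven by the duality gap. At a fixed temperature, bounds polynomial in $1/\delta$ on the work needed to approximate the LP value appear in [8], [9]. Schwing et al. [10] escape non-optimal points by a separate descent procedure. Cooling has also been analyzed for optimal transport [11], [12]. In particular, Lipinski and Buze [12] show that vanishing, non-summable temperatures give convergence of the dual values, and of a subsequence of the plans to the maximum-entropy solution. For gradient methods, geometric reduction of a smoothing parameter gives linear rates on matrix games [13], and LP rates depending only on the constraint matrix are known [14]. These results do not give a linear rate for the messages of a max-product type algorithm.

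In this paper we run the updates of [1] with one sweep per temperature, and prove three results.

1. At zero temperature, and under every summable schedule, the messages converge to a fixed point of the convex-max-product (Theorem 1).
2. Under slow enough geometric cooling, they come within $\delta$ of an *optimal* fixed point in $O(\log(1/\delta))$ sweeps (Theorem 2).
3. Under harmonic cooling, they converge to an optimal fixed point and the beliefs converge to a primal solution (Theorem 3).

The main difficulty lies with configurations whose beliefs are exponentially small. The dual objective barely sees them, yet their messages must also settle. We control them with one potential function for each subset of the state. The body of the paper derives the theorems from a few estimates, which are proved in the appendices.

## II. Notations, Problem Setup and Background

Consider a distribution proportional to $\prod_i\phi_i(x_i)\prod_\alpha\psi_\alpha(\mathbf x_\alpha)$, with finite ranges and strictly positive potentials. Neighborhoods in the factor graph are denoted by $N(i)$ and $N(\alpha)$, and are nonempty. Put $\theta_i=\ln\phi_i$, $\theta_\alpha=\ln\psi_\alpha$ (the sign is opposite to [1]) and $R=\|\theta\|_\infty$. The local polytope $\mathbb L(G)$ consists of distributions $b_i,b_\alpha$ such that $b_i$ is the marginal of $b_\alpha$ whenever $i\in N(\alpha)$. The LP relaxation has the value

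$$V=\max_{b\in\mathbb L(G)}\theta^\top b .$$

Fix counting numbers $c_\alpha>0$, $c_i,c_{i\alpha}\ge0$. The approximate entropy

$$\tilde H(b)=\sum_\alpha c_\alpha H(b_\alpha)+\sum_i c_iH(b_i)+\sum_{i,\alpha\in N(i)}c_{i\alpha}\big(H(b_\alpha)-H(b_i)\big)$$

is nonnegative and strictly concave on $\mathbb L(G)$. Let $\bar H$ be its maximum. For $\epsilon>0$ let $b_\epsilon$ maximize $\theta^\top b+\epsilon\tilde H(b)$, and let $b_0$ maximize $\tilde H$ among the LP solutions. As $\epsilon\to0$ we have $b_\epsilon\to b_0$, because every limit point solves the LP and $\tilde H(b_\epsilon)\ge\tilde H(b_0)$.

We work with the logarithms $\nu_{i\alpha}(\mathbf x_\alpha)=\ln n_{i\to\alpha}(\mathbf x_\alpha)$ of the messages. Up to sign, the zero-temperature dual objective of [1] is

$$D(\nu)=\sum_\alpha\max_{\mathbf x_\alpha}\Big(\theta_\alpha+\sum_{i\in N(\alpha)}\nu_{i\alpha}\Big)+\sum_i\max_{x_i}\Big(\theta_i-\sum_{\alpha\in N(i)}\min_{\mathbf x_\alpha\setminus x_i}\nu_{i\alpha}\Big).$$

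Weak duality gives $D(\nu)\ge V$.

The soft maximum is $S_\epsilon(z)=\epsilon\ln\sum_ke^{z_k/\epsilon}$, with $S_0=\max$. It is convex in $z$ and jointly Lipschitz in $(z,\epsilon)$ for $\epsilon\ge0$.

We use **Hoffman's bound** [15]: for every matrix $A$ there is a constant $\chi(A)$ such that, whenever the polyhedron $\{z:Az\le a\}$ is nonempty, each $z^0$ lies within $\ell_1$ distance $\chi(A)\|(Az^0-a)_+\|_\infty$ of it. The constant does not depend on $a$.

A constant is *structural* if it depends only on the factor graph, the ranges and the counting numbers. The letter $K$ denotes a structural constant, at least one, which may change between occurrences.

## III. The Annealed Norm-Product Algorithm

Let $\hat c_{i\alpha}=c_\alpha+c_{i\alpha}$ and $\hat c_i=c_i+\sum_{\alpha\in N(i)}c_\alpha$.

**Algorithm 1 (Annealed Norm-Product).** Take temperatures $\epsilon_1\ge\epsilon_2\ge\dots\ge0$ and start from $\nu^0=0$. In sweep $t=1,2,\dots$ set $\epsilon=\epsilon_t$ and visit each variable once, in any order. At variable $i$ compute, for all $\alpha\in N(i)$,

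$$g_\alpha=\theta_\alpha+\sum_{j\in N(\alpha)\setminus i}\nu_{j\alpha},\qquad m_\alpha(x_i)=S_{\epsilon\hat c_{i\alpha}}\big(g_\alpha(x_i,\cdot)\big),$$

$$\beta=\frac{\theta_i+\sum_{\alpha\in N(i)}m_\alpha}{\hat c_i},\qquad \nu_{i\alpha}\leftarrow c_\alpha\beta-\frac{c_\alpha m_\alpha+c_{i\alpha}g_\alpha}{\hat c_{i\alpha}} .$$

Let $\nu^t$ denote the log-messages after sweep $t$.

At constant temperature this is the norm-product of [1], and at $\epsilon_t\equiv0$ it is the convex-max-product. The scale of each message is free in [1]. Another scaling only adds a constant to each $\nu_{i\alpha}$, so our conclusions carry over to normalized messages. A *fixed point* is a vector $\nu$ which no update at $\epsilon=0$ changes. It is *optimal* if $D(\nu)=V$.

We split the update into simpler moves. Put $B_\alpha=(\theta_\alpha+\sum_j\nu_{j\alpha})/c_\alpha$. For each $i$ with $c_i>0$, add an auxiliary factor on $x_i$ alone, with counting number $c_i$ and no conditional term. Its array $B_i$ is the vector $\beta$ from the last update of $i$. When $\epsilon_t>0$, the beliefs after sweep $t$ are $b^t_\alpha\propto\exp(B_\alpha/\epsilon_t)$. The following terms apply to all factors, including the auxiliary ones.

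- An *entry* $x$ is a factor $\alpha$ together with one of its configurations. It has a value $B(x)$ and a weight $c_x=c_\alpha$.
- A *row* $r=(i,\alpha,x_i)$ consists of the entries of $\alpha$ with the given value of $x_i$. Put $c_r=c_\alpha$, $w_r=c_{i\alpha}/c_\alpha$ and $h_r=S_\epsilon(B|_r)$.
- A *site* $s=(i,x_i)$ is the disjoint union of the rows $(i,\alpha,x_i)$.

For a row with $w_r>0$, let $C_r$ be the restriction to $r$ of $(g_\alpha-m_\alpha)/\hat c_{i\alpha}$ from the last update of $i$. The *state* is $(B,C,\epsilon)$. Besides lowering $\epsilon$, there are three moves.

- *Normalize $r$:* with $z=S_\epsilon(C_r)$, subtract $z$ from $C_r$ and add $w_rz$ to $B|_r$.
- *Mix a normalized row $r$:* with $\mu=S_{(1+w_r)\epsilon}(B|_r+w_rC_r)$, set $C_r\leftarrow(B|_r+w_rC_r-\mu)/(1+w_r)$ and then $B|_r\leftarrow\mu+C_r$.
- *Level $s$:* with $\beta=\sum_rc_rh_r/\sum_rc_r$, summed over the rows of $s$, add $\beta-h_r$ to $B|_r$ in each of these rows.

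The first two moves preserve $B|_r+w_rC_r$. After mixing, $S_\epsilon(C_r)=0$ and $h_r=\mu$.

**Claim 1.** *After the first sweep, updating $i$ amounts to normalizing and mixing its rows with $w_r>0$, and then leveling its sites. Between updates, every $b\in\mathbb L(G)$ satisfies*

$$\theta^\top b=\sum_xc_xb(x)\Big(B(x)+\sum_{r\ni x}w_rC_r(x)\Big),\tag{1}$$

*and $D(\nu)\le\sum_\alpha c_\alpha\max B_\alpha$, where the sum includes the auxiliary factors.*

**Proof:** Let $u_{i\alpha}=c_\alpha\beta-m_\alpha$, taken from the last update of $i$. It depends only on $x_i$, and Algorithm 1 gives

$$\nu_{i\alpha}=u_{i\alpha}-c_{i\alpha}C_r\ \text{ on } r,\qquad \theta_i-\sum_{\alpha\in N(i)}u_{i\alpha}=c_iB_i .$$

The terms $u_{i\alpha}$ cancel when paired with consistent beliefs, which proves (1). The bound on $D$ follows because $C_r\le0$.

At the next update of $i$ we have $g_\alpha=c_\alpha(B+w_rC_r)-u_{i\alpha}$ on $r$. Hence $m_\alpha=c_\alpha\mu_r-u_{i\alpha}$, where $\mu_r$ is the number $\mu$ of the mixing move, or $h_r$ if $w_r=0$. So the new $C_r$ is the mixed one, and $\hat c_i\beta=c_iB_i+\sum_{\alpha\in N(i)}c_\alpha\mu_r$. The new $B_\alpha$ equals $\beta+(g_\alpha-m_\alpha)/\hat c_{i\alpha}$, which is the result of leveling. ∎

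We call mixing and leveling *main moves*, and normalizing and lowering the temperature *minor moves*. A sweep has at most $K$ moves. At the start of sweep $t\ge2$ we have $S_{\epsilon_{t-1}}(C_r)=0$, so each of its minor moves changes the state by at most $K(\epsilon_{t-1}-\epsilon_t)$.

Write $\Delta$ for the change caused by a move, and let $\ell_t$ be the sum of $\|\Delta B\|_\infty$ over the moves of sweep $t\ge2$. An update of $i$ changes $\nu_{i\alpha}$ by $c_\alpha$ times the change in $B_\alpha$. Therefore

$$\|\nu^t-\nu^{t-1}\|_\infty\le K\ell_t .\tag{2}$$

## IV. Convergence of the Messages

### A. Convex-max-product Algorithm

The following estimate holds for every schedule. It is proved in Appendix A.

**Proposition 1.** *For every $\eta\in(0,1]$ there is $K_\eta$, depending only on $\eta$ and the structure, such that for all $1\le t_1<t_2$,*

$$\sum_{t_1<t\le t_2}\ell_t\le K_\eta(R+\epsilon_1)+\eta\sum_{t_1<t\le t_2}\epsilon_t .$$

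**Theorem 1 (Convergence of the Messages).** *If $\sum_t\epsilon_t<\infty$, then*

$$\sum_{t\ge1}\|\nu^t-\nu^{t-1}\|_\infty\le K\Big(R+\sum_t\epsilon_t\Big),$$

*and $\nu^t$ converges to a fixed point. In particular, for all $c_\alpha>0$ and $c_i,c_{i\alpha}\ge0$, the log-messages of the convex-max-product converge to a fixed point along a path of length at most $KR$.*

**Proof:** The result of the first sweep is a Lipschitz function of $(\theta,\epsilon_1)$ which vanishes at zero, so it is at most $K(R+\epsilon_1)$ in norm. The later sweeps are covered by (2) and Proposition 1 with $\eta=1$. Hence $\nu^t$ has a limit $\nu^\infty$.

During sweep $t$ each message equals its value in $\nu^{t-1}$ or in $\nu^t$, so the intermediate vectors have the same limit. The updates are continuous in $(\nu,\epsilon)$ and $\epsilon_t\to0$. Thus $\nu^\infty$ is a fixed point. ∎

The case $\epsilon_t\equiv0$, $c_{i\alpha}=0$ is essentially the result of [5].

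### B. Slow Cooling

Assume now that all $\epsilon_t>0$. For $t\ge2$ let $\sigma_t=\epsilon_{t-1}/\epsilon_t-1$, and measure the sweep in units of the temperature:

$$M(t)=\max\Big\{\sigma_t,\ \max_{\text{main moves of sweep }t}\|\Delta B\|_\infty/\epsilon_t\Big\}.$$

Then $\ell_t\le KM(t)\epsilon_t$. A priori, $M$ can grow by a constant factor in each sweep.

**Claim 2.** *If $\sigma_{t+1}\le1$, then $M(t+1)\le K(M(t)+\sigma_{t+1})$.*

**Proof:** The formula for $\Delta B$ in a given main move is a Lipschitz function of the state. It vanishes immediately after that move is made in sweep $t$. So the size of the move in sweep $t+1$ is at most $K$ times the total change of state in between. The moves of sweep $t$ and the minor moves of sweep $t+1$ contribute at most $K(M(t)+\sigma_{t+1})\epsilon_{t+1}$ to this change. Now use induction over the at most $K$ main moves of sweep $t+1$. ∎

Our central estimate, proved in Appendix B, shows that a long run of small sweeps ends in a much smaller one. Let $P$ be the number of entries plus the number of pairs $(r,x)$ with $x\in r$ and $w_r>0$.

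**Proposition 2.** *There is a structural $\eta_0\in(0,\frac12]$ with the following property. Let $v\ge1/\eta_0$ be an integer and $T=v^{12^P}$. If $M(t)\le\eta_0$ and $\sigma_t\le1/T$ in each of $T$ consecutive sweeps, then $M(t)\le1/v$ in the last of them.*

A small sweep certifies near-optimality, as shown in Appendix C.

**Proposition 3.** *There is a structural $\eta_1>0$ such that $M(t)\le\eta_1$ implies*

$$D(\nu^t)-V\le(\bar H+1)\epsilon_t,\qquad \|b^t_\alpha-(b_{\epsilon_t})_\alpha\|_1\le K\sqrt{M(t)}\quad\text{for all }\alpha .$$

Together these estimates show that the sweeps become small and stay small.

**Proposition 4.** *There is a structural $K_*$ such that, if $\sigma_t\le1/K_*$ for all $t>t_1\ge1$ and $\sum_{t_1<t\le t_2}\epsilon_t\ge K_*(R+\epsilon_1)$, then for all $t\ge t_2$,*

$$M(t)\le\eta_0,\qquad \|\nu^t-\nu^{t-1}\|_\infty\le\epsilon_t,\qquad D(\nu^t)-V\le(\bar H+1)\epsilon_t .$$

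**Proof:** Choose a structural integer $v\ge1/\eta_0$ so large that:

- $M(t)\le1/v$ implies the three conclusions, by (2) and Proposition 3;
- $M(t)\le1/v$ and $\sigma_{t+1}\le1/v$ imply $M(t+1)\le\eta_0$, by Claim 2.

Put $T=v^{12^P}$ and $\eta=\eta_0/(2eT)$, and take $K_*>K_\eta/\eta+2T$.

Cut $(t_1,t_2]$ into blocks of $T$ sweeps and a shorter remainder. Within a block the temperature varies by a factor of at most $e$. Suppose that every block contains a sweep with $M(t)>\eta_0$. Since $\sigma_t\le\eta_0$, that sweep has $\ell_t>\eta_0\epsilon_t$. With $\Sigma=\sum_{t_1<t\le t_2}\epsilon_t$, Proposition 1 gives

$$2\eta(\Sigma-T\epsilon_1)\le\sum_{t_1<t\le t_2}\ell_t\le K_\eta(R+\epsilon_1)+\eta\Sigma .$$

This contradicts $\Sigma\ge K_*(R+\epsilon_1)$.

Hence $M\le\eta_0$ throughout some block. By Proposition 2, $M\le1/v$ in its last sweep, and so $M\le\eta_0$ in the next one. We may therefore slide the block forward by one sweep and repeat. It follows that $M(t)\le1/v$ for all $t\ge t_2$. ∎

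### C. Linear Convergence to an Optimal Fixed Point

**Theorem 2 (Geometric Cooling).** *There are structural constants $\gamma_0<1$ and $t_0$ with the following property. Let $\epsilon_t=\epsilon_1\gamma^{t-1}>0$, where $\gamma_0\le\gamma<1$ and $\epsilon_1\ge R$. Then $\nu^t$ converges to an optimal fixed point $\nu^\infty$ of the convex-max-product, and for all $t\ge t_0$,*

$$\|\nu^t-\nu^\infty\|_\infty\le\frac{\epsilon_1\gamma^{t}}{1-\gamma},\qquad 0\le D(\nu^t)-V\le(\bar H+1)\,\epsilon_1\gamma^{t-1}.$$

**Proof:** Let $t_0=1+\lceil4K_*\rceil$. Choose $\gamma_0\in(0,1)$ with $\gamma_0^{t_0}\ge\frac12$ and $1/\gamma_0\le1+1/K_*$. Then $\sigma_t\le1/K_*$ and

$$\sum_{1<t\le t_0}\epsilon_t\ge2K_*\epsilon_1\ge K_*(R+\epsilon_1).$$

Proposition 4 gives the second bound, and summing its bound on the increments gives the first. The limit is a fixed point by Theorem 1, and it is optimal because $D$ is continuous. ∎

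With $\gamma=\gamma_0$ and $\epsilon_1=R>0$, accuracy $\delta$ in both the log-messages and the dual value takes at most $K\log(2+R/\delta)$ sweeps. We assume neither tightness of the relaxation nor uniqueness of its solution.

### D. A Schedule without Tuning

**Theorem 3 (Harmonic Cooling).** *Let $\epsilon_t=\epsilon_1/t$ for any $\epsilon_1>0$. Then $\nu^t$ converges to an optimal fixed point of the convex-max-product, and $D(\nu^t)-V\le(\bar H+1)\epsilon_1/t$ for all large $t$. The beliefs $b^t_\alpha$ converge to those of the LP solution $b_0$.*

**Proof:** Here $\sigma_t=1/(t-1)\to0$ and $\sum_t\epsilon_t=\infty$, so the conclusions of Proposition 4 hold for all large $t$. Put $\rho=12^{-P}$. For large $t$ take $v=\lfloor(t/2)^\rho\rfloor$, so that $T=v^{12^P}\le t/2$. The $T$ sweeps ending at $t$ satisfy the hypotheses of Proposition 2. Hence $M(t)=O(t^{-\rho})$.

By (2), the increments of $\nu^t$ are $O(t^{-1-\rho})$, so $\nu^t$ converges. Continuity shows, as above, that the limit is an optimal fixed point. The statement on beliefs follows from Proposition 3 and $b_{\epsilon_t}\to b_0$. ∎

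The total temperature of order $R$ required in Proposition 4 cannot be avoided. In particular, Theorem 3 fails for $\epsilon_1/t^a$ with any $a>1$.

**Proposition 5.** *On a fixed factor graph with fixed counting numbers, for every $R>0$ there are potentials with $\|\theta\|_\infty=R$ such that $\sum_t\epsilon_t\le R/20$ implies $D(\nu^t)-V\ge R/4$ for all $t$.*

**Proof:** Take three binary variables and two factors $\alpha,\alpha'$, each containing all three. Let $c_\alpha=c_{\alpha'}=1$, and let the other counting numbers and all $\theta_i$ be zero. Set $\theta_\alpha=0$ if $x_1+x_2+x_3=1$ and $\theta_\alpha=-R$ otherwise. Set $\theta_{\alpha'}(\mathbf x)=\theta_\alpha(\mathbf 1-\mathbf x)$.

If consistent beliefs put masses $f,f'$ on the penalized configurations, the mean of $x_1+x_2+x_3$ is at most $1+2f$ and at least $2-2f'$. So $f+f'\ge\frac12$ and $V\le-R/2$.

The updates keep $\nu_{i\alpha'}=-\nu_{i\alpha}$, a function of $x_i$. Put $z_i=\nu_{i\alpha}(1)-\nu_{i\alpha}(0)$. By the symmetry of the two factors, for $\{i,j,k\}=\{1,2,3\}$ the update is

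$$z_i\leftarrow S_\epsilon(-R,\ z_j,\ z_k,\ z_j+z_k-R)-S_\epsilon(0,\ z_j-R,\ z_k-R,\ z_j+z_k-R).$$

While $\|z\|_\infty\le R/2$, this is within $\epsilon\ln4$ of $\max(z_j,z_k)$. By induction, $\|z\|_\infty\le3\ln4\sum_t\epsilon_t\le R/4$ throughout. Evaluating the two factors at $(1,0,0)$ and $(1,1,0)$ gives $D(\nu^t)\ge-z_2\ge-R/4$. ∎

## V. Discussion

The convergence theorem of [1] holds for the messages themselves, over the whole convex family. Reaching zero temperature gradually adds optimality and a linear rate, with no inner loop and no change to the updates.

Our constants do not depend on the potentials, but they are very large: the proof uses runs of $v^{12^P}$ sweeps. We claim no bound polynomial in the size of the graph, and no linear rate for $\epsilon_t\equiv0$. For much slower schedules, such as $t^{-1/2}$, Proposition 4 gives convergence of the dual values, but we have not proved convergence of the messages.

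Zeros in $\psi_\alpha$ can be allowed if $\mathbb L(G)$ has a point whose variable beliefs are positive and whose factor beliefs are positive exactly where $\psi_\alpha$ is. One deletes the forbidden entries and uses this point in place of the uniform beliefs at the end of Appendix A. The constants then also depend on the pattern of zeros.

## Appendix A: Potentials on Subsets of the State

Voráček and Werner [5] use an energy in which a fall of a high value pays for rises of lower values. We follow this principle, but replace their sorted sum by soft maxima over all subsets. We also assign heights to the conditional arrays $C_r$.

Let $\epsilon>0$ and $\hat C_r=C_r-S_\epsilon(C_r)\le0$. A *cell* is an entry $x$, or a pair $(r,x)$ with $x\in r$ and $w_r>0$. There are $P$ cells. Their heights are

$$y_x=B(x),\qquad y_{(r,x)}=h_r+\hat C_r(x),$$

and a pair has weight $c_{(r,x)}=w_rc_x$. For a nonempty set $U$ of cells, obtain $U^\circ$ by deleting the pairs $(r,x)$ whose row satisfies $r\subseteq U$. Define

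$$\Phi_U=\epsilon\ln\sum_{k\in U^\circ}c_ke^{y_k/\epsilon},\qquad p_k=c_ke^{(y_k-\Phi_U)/\epsilon}\quad(k\in U^\circ).$$

Thus $p$ is a probability vector. The function $\Phi_U$ is $K$-Lipschitz in the state and extends continuously to $\epsilon=0$. A deleted pair has height at most $h_r\le\max B|_r+\epsilon\ln P$, so $|\Phi_U-\max_Uy|\le K\epsilon$.

Consider a main move from an arbitrary state, and mark values after it by primes. Put

$$\pi^U_k=e^{(y'_k-\max_Uy')/\epsilon},\qquad d_U=\max_{\text{entries }x\in U}\pi^U_x|\Delta B(x)|,\qquad d_U^+=\max_{U'\supsetneq U}d_{U'},$$

where empty maxima are zero. Then $\pi_k^U/K\le p'_k\le K\pi_k^U$ on $U^\circ$. Also $d_U\le\|\Delta B\|_\infty$, with equality for some singleton $U$.

For $q\in\mathbb R_+^{U^\circ}$ and $r\subseteq U$, write $q(r)=\sum_{x\in r}q_x$. We call $q$

- *balanced at a site $s$* if $s\not\subseteq U$, or $q(r)/c_r$ is the same for all rows of $s$;
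- *balanced at a row $r$* if $q_{(r,x)}=w_rq_x$ whenever both cells belong to $U^\circ$.

After a main move, $p'$ is balanced at the site or row just processed. Indeed, leveling equalizes the $h_r$, and mixing gives $y'_{(r,x)}=y'_x$. Balanced weights nearly conserve the quantity

$$L_q=\sum_{k\in U^\circ}q_ky_k+\sum_{r\subseteq U}w_r\sum_{x\in r}q_x\hat C_r(x).$$

**Lemma 1.** *Let $q$ be balanced at the site or row of a main move, and let $q_k\le\Lambda\pi^U_k$ for all $k\in U^\circ$. Then $\Delta L_q\le K\Lambda d_U^+$. If also $\|\Delta B\|_\infty\le\epsilon$, then $|\Delta L_q|\le K\Lambda d_U^+$ and*

$$\sum_{k\in U^\circ}\pi_k^U|\Delta y_k|\le K(d_U+d_U^+).\tag{3}$$

**Proof:** Suppose that $k\in U$ has $y'_k\le h$, and that $U'$ is obtained from $U$ by adding cells of new height at most $h$. Then $y'_k\le\min(h,\max_Uy')$ and $\max_{U'}y'\le\max(h,\max_Uy')$. Adding these inequalities gives

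$$\pi^U_k\,e^{(B'(z)-h)/\epsilon}\le\pi_z^{U'}\quad\text{for every entry }z\in U'.\tag{4}$$

*Terms in $\Delta h_r$.* These are the terms $q_{(r,x)}\Delta h_r$ with $(r,x)\in U^\circ$. For such a pair, $U'=U\cup r$ strictly contains $U$. Convexity gives

$$\Delta h_r\le\sum_{z\in r}e^{(B'(z)-h'_r)/\epsilon}|\Delta B(z)| .$$

By (4) with $h=h'_r$, we get $\pi^U_{(r,x)}\Delta h_r\le Pd_U^+$. Convexity also bounds $-\Delta h_r$ by the same sum with the old weights. If $\|\Delta B\|_\infty\le\epsilon$, these are at most $e^2$ times the new weights, so $\pi^U_{(r,x)}|\Delta h_r|\le Kd_U^+$.

It remains to bound the terms in $\Delta B$ and $\Delta\hat C$. We show that their sum is at most $K\Lambda d_U^+$ in absolute value.

*Leveling $s$.* Here $\Delta\hat C=0$. If $s\subseteq U$, the sum is $\sum_rq(r)(\beta-h_r)$, which vanishes by balance. Otherwise $U'=U\cup s$ strictly contains $U$. For $x\in U\cap s$, let $z$ be the highest entry of its row in $s$. Then $\Delta B(z)=\Delta B(x)$ and $e^{(B'(z)-\beta)/\epsilon}\ge1/P$. By (4) with $h=\beta$, we get $\pi_x^U|\Delta B(x)|\le Pd_U^+$.

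*Mixing $r$.* Here $\Delta B+w_r\Delta\hat C_r=0$ on $r$, and no other values of $B$ or $\hat C$ change. If $r\subseteq U$, the terms cancel. Otherwise consider $x\in r$. If both $x$ and $(r,x)$ belong to $U$, their terms cancel by balance. If exactly one does, let $U'$ add the other. The two cells have the same new height, so the remaining term is at most $K\Lambda d_{U'}$ in absolute value.

For (3), the contributions of $\Delta h_r$ were bounded above, and each entry contributes at most $d_U$. A pair in the mixed row satisfies $\pi^U_{(r,x)}|\Delta\hat C_r(x)|\le d_{U\cup\{x\}}/w_r$. ∎

**Lemma 2.** *For every main move and every $\tau\in[0,1]$,*

$$\Delta\Phi_U\le-\tau d_U/K+Kd_U^++\epsilon\tau^2 .$$

**Proof:** Let $Z_k=-\Delta y_k$, and take expectations under $p'$. Then $-\Delta\Phi_U=\epsilon\ln\mathbb E\,e^{Z/\epsilon}$.

Apply Lemma 1 with the fixed vector $q=p'$. The second sum in $L_q$ changes only when a row $r\subseteq U$ is mixed. In that case $p'_x=p'(r)e^{C'_r(x)/\epsilon}$ on $r$, and the change is

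$$w_r\,p'(r)\,\epsilon\,\mathrm{KL}\big(e^{C'_r/\epsilon}\,\|\,e^{C_r/\epsilon}\big)\ge0 .$$

Hence $\mathbb EZ\ge-\Delta L_q\ge-Kd_U^+$.

Define the probability vector $\tilde p_k=p'_k\big(1+\tau(\mathbf 1_{Z_k>0}-\Pr(Z>0))\big)$. Its relative entropy with respect to $p'$ is at most its $\chi^2$ divergence, which is at most $\tau^2$. The Gibbs variational inequality gives

$$-\Delta\Phi_U\ge\sum_k\tilde p_kZ_k-\epsilon\tau^2=\frac\tau2\,\mathbb E|Z|+\Big(1+\frac\tau2-\tau\Pr(Z>0)\Big)\mathbb EZ-\epsilon\tau^2 .$$

The coefficient of $\mathbb EZ$ lies in $[\frac12,\frac32]$, and $\mathbb E|Z|\ge d_U/K$. ∎

**Proof of Proposition 1:** Let $K'$ be the constant of Lemma 2, and let $d_j=\max_{|U|=j}d_U$. For any $\tau_j\in[0,1]$,

$$\sum_{|U|=j}\Delta\Phi_U\le-\frac{\tau_jd_j}{K'}+2^PK'\sum_{l>j}d_l+2^P\epsilon\tau_j^2 .$$

Given $\eta'\in(0,1]$, define successively, for $j=1,\dots,P$,

$$A_j=K'\Big(1+2^PK'\sum_{l<j}\kappa_l\Big),\qquad \tau_j=\frac{\eta'}{P2^PA_j},\qquad \kappa_j=\frac{A_j}{\tau_j}.$$

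Multiply the $j$th inequality by $\kappa_j$ and add. Each $d_j$ receives the coefficient $-1$, and the last terms sum to $\eta'\epsilon$. Since $d_1=\|\Delta B\|_\infty$, the function $W=\sum_U\kappa_{|U|}\Phi_U$ satisfies

$$\|\Delta B\|_\infty\le-\Delta W+\eta'\epsilon\tag{5}$$

for every main move from every state. The weights do not depend on $\epsilon$, so (5) extends to $\epsilon=0$ by continuity. For a mixing move, take this limit with $C_r$ replaced by $C_r-S_\epsilon(C_r)$.

Next we bound the state. After the first sweep its norm is at most $K(R+\epsilon_1)$. Let $U$ contain all cells. Then $U^\circ$ is the set of entries and $d_U^+=0$. By Lemma 2 with $\tau=0$, and by continuity at $\epsilon=0$, main moves do not increase $\Phi_U$. All minor moves together change it by at most $K\epsilon_1$. Hence $B\le K(R+\epsilon_1)$ at all times.

At the end of a sweep we also have $C\le0$. Eqn. (1) with uniform beliefs says that a fixed positive combination of all coordinates of $B$ and $C$ is at least $-KR$. Thus all these coordinates are at most $K(R+\epsilon_1)$ in absolute value.

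Let $\eta'$ be $\eta$ divided by the number of main moves in a sweep. Then $|W|\le K_\eta(R+\epsilon_1)$ at the end of each sweep. The minor moves change $W$ by at most $K_\eta\epsilon_1$ in total, and contribute at most $K\epsilon_1$ to $\sum_t\ell_t$. Summing (5) and enlarging $K_\eta$ completes the proof. ∎

## Appendix B: Small Sweeps Become Smaller

For $1\le j\le P+1$, let $M_j(t)$ be the largest of $\sigma_t$ and the numbers $d_U/\epsilon_t$, over all $|U|\ge j$ and all main moves of sweep $t$. Thus $M_1=M$ and $M_{P+1}(t)=\sigma_t$.

We track the relative entropy from a feasible point, as in the theory of iterative projections [16]. Error bounds were used in the analysis of dual ascent by Luo and Tseng [17]. Here the feasible point is chosen separately for each $U$, below the current weights, which makes the constants independent of the potentials.

**Lemma 3.** *There is a structural $K_0\ge1$ with the following property. Let $1\le j\le P$ and $2\le t_1<t_2$, and assume $M(t)\le1$ for $t_1\le t\le t_2$. If $0<\xi\le1/K_0$, then*

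$$M_j(t_1)+\sum_{t_1<t\le t_2}M_{j+1}(t)\le\xi\quad\Longrightarrow\quad\sum_{t_1<t\le t_2}M_j(t)^2\le K_0\xi .$$

**Proof:** Fix $U$ with $|U|=j$, and let $p^0$ be its vector $p$ at the end of sweep $t_1$. Let $\zeta\ge\xi$ be a parameter. None of the constants below depends on $\zeta$.

*Step 1: a balanced reference point.* Consider the moves of sweep $t_1$ after the temperature has been lowered. Each changes the heights by at most $K\epsilon$. It therefore changes every $p_k$ by a bounded factor, and

$$\|p'-p\|_1\le K\sum_k p'_k|\Delta y_k|/\epsilon\le K\xi .$$

The last step uses (3) for main moves and $\sigma_{t_1}\le\xi$ for normalizations. So every vector $p$ in this part of the sweep satisfies

$$p^0\le Kp,\qquad \|p-p^0\|_1\le K\xi .\tag{6}$$

Each balance equation holds for one of these vectors, so $p^0$ violates it by at most $K\xi$.

The system consisting of all balance equations and $0\le q\le p^0$ has the solution $q=0$, and its matrix is structural. By Hoffman's bound it has a solution within $K\xi$ of $p^0$.

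The nonnegative vectors balanced at all sites and rows form a polyhedral cone. Fix a finite set of generators of this cone. Write the solution as a nonnegative combination of them, and discard the terms with coefficient below $\zeta$. We obtain a vector $q$, balanced at all sites and rows, with

$$q\le p^0,\qquad \|q-p^0\|_1\le K\zeta,\qquad q_k=0\ \text{ or }\ q_k\ge\zeta/K .\tag{7}$$

*Step 2: the divergence from $q$.* For scalars put $\mathrm{kl}(a,a')=a\ln(a/a')-a+a'\ge0$, with $\mathrm{kl}(0,a')=a'$. Keeping $q$ fixed, define

$$J=\sum_{k\in U^\circ}\mathrm{kl}(q_k,p_k)+\sum_{r\subseteq U}w_r\sum_{x\in r}\mathrm{kl}\big(q_x,\ q(r)e^{\hat C_r(x)/\epsilon}\big).$$

Since $p$ and each $e^{\hat C_r/\epsilon}$ sum to one,

$$\epsilon J=\epsilon A_q+\|q\|_1\Phi_U-L_q ,\tag{8}$$

where $A_q$ does not depend on the state and $|A_q|\le K$. In particular, $\epsilon J$ is $K$-Lipschitz in the state.

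We claim that $J\le K_1\zeta$ at the end of sweep $t_1$, for a structural $K_1$. If $a\le Ka'$, then $\mathrm{kl}(a,a')\le(a-a')^2/a'\le K|a-a'|$. With (7), this bounds the first sum.

For a row in the second sum, let $p$ be the vector just after that row was mixed in sweep $t_1$. Then $e^{\hat C_r(x)/\epsilon}=p_x/p(r)$. The scale $\lambda=q(r)/p(r)$ minimizes $\sum_{x\in r}\mathrm{kl}(q_x,\lambda p_x)$. So the row contributes at most $w_r\sum_{x\in r}\mathrm{kl}(q_x,p_x)$, which is at most $K\zeta$ by (6) and (7).

*Step 3: the divergence stays small.* Assume that $\zeta$ is small enough that $(K_1+1)\zeta\le1$ and, by (7), $\|q\|_1\ge\frac12$. Consider a move of sweep $t\in(t_1,t_2]$ before which

$$J\le(K_1+1)\zeta .\tag{9}$$

For a minor move, the Lipschitz property gives $J'\le(1+\sigma_t)J+K\sigma_t$. Hence $\Delta J\le KM_{j+1}(t)$.

For a main move, (7) and (9) give $\mathrm{kl}(q_k,p_k)\le Kq_k$ whenever $q_k>0$. Thus $\ln(q_k/p_k)\le K+1$. The move changes $p_k$ by a bounded factor, so $q_k\le\Lambda\pi_k^U$ for a structural $\Lambda$. Lemma 1 now gives $|\Delta L_q|\le Kd_U^+$. Apply Lemma 2, whose constant is $K'$, with $\tau=d_U/(2K'\epsilon_t)\le1$. By (8) and $d_U^+\le M_{j+1}(t)\epsilon_t$,

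$$\Delta J\le-\frac1K\Big(\frac{d_U}{\epsilon_t}\Big)^2+KM_{j+1}(t).$$

Over all moves of sweeps $t_1+1,\dots,t_2$, the terms $KM_{j+1}(t)$ add up to at most $K_2\xi$, for a structural $K_2\ge1$. Choose $\zeta=K_2\xi$, which is small enough when $K_0$ is large. By induction over the moves, (9) holds throughout. Since $J\ge0$, the sum of $(d_U/\epsilon_t)^2$ over the main moves is at most $K\xi$.

Finally, $M_j(t)^2$ is at most $M_{j+1}(t)$ plus the sum of $(d_U/\epsilon_t)^2$ over $|U|=j$ and over the main moves of sweep $t$. Summing over $t$ proves the lemma. ∎

**Proof of Proposition 2:** Let $\eta_0=1/(2K_0)$, let $t_2$ be the last sweep of the run, and put $v_j=v^{12^{j-1}}$. We show by downward induction on $j$ that $M_j\le1/v_j$ in the last $v_j$ sweeps. For $j=P+1$ this is the hypothesis on $\sigma_t$, and $j=1$ gives the conclusion.

Assume the statement for $j+1$, and write $\omega=v_j\ge2K_0$. Then $M_{j+1}\le\omega^{-12}$ in the last $\omega^{12}$ sweeps. Its sum over the last $2\omega^6$ sweeps is therefore at most $2\omega^{-6}\le\eta_0$.

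Apply Lemma 3 with $t_1=t_2-2\omega^6$ and $\xi=2\eta_0=1/K_0$. It gives $\sum_{t_1<t\le t_2}M_j(t)^2\le1$. Hence some $t'\in(t_1,t_1+\omega^6]$ has $M_j(t')\le\omega^{-3}$.

Apply Lemma 3 again, starting from $t'$, with $\xi=2\omega^{-3}$. For $t'<t\le t_2$ we obtain

$$M_j(t)^2\le2K_0\omega^{-3}\le\omega^{-2}.$$

This range contains the last $\omega$ sweeps. ∎

## Appendix C: Small Sweeps Are Nearly Optimal

**Proof of Proposition 3:** Write $M=M(t)$ and $\epsilon=\epsilon_t$, and take the state at the end of sweep $t$. Sums over $\alpha$ include the auxiliary factors. For $b\in\mathbb L(G)$ put

$$I(b)=\sum_\alpha c_\alpha\mathrm{KL}(b_\alpha\|b^t_\alpha)+\sum_rc_rw_r\sum_{x\in r}b(x)\ln\frac{b(x)}{b(r)e^{C_r(x)/\epsilon}} .$$

Each factor and each row makes a nonnegative contribution. Let $D_\epsilon=\sum_\alpha c_\alpha S_\epsilon(B_\alpha)$. Substituting $B_\alpha=S_\epsilon(B_\alpha)+\epsilon\ln b_\alpha^t$ into (1) gives

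$$\theta^\top b+\epsilon\tilde H(b)=D_\epsilon-\epsilon I(b).\tag{10}$$

Let $b^{(i)}$ be the beliefs just after variable $i$ is updated in sweep $t$. For all factors containing $i$ they have the same $x_i$-marginal, and their conditional distribution on a row $r$ of $i$ with $w_r>0$ is $e^{C_r/\epsilon}$. Also $|\ln b^{(i)}-\ln b^t|\le KM$ entrywise. So, for $M\le1$, the marginals of $b^t$ agree up to $KM$.

Apply Hoffman's bound to the system which requires $0\le b\le b^t$ and equal row sums within each site. The system is solved by zero, so it has a solution within $KM$ of $b^t$. In this solution every factor has total mass at least $1-KM$, and factors sharing a variable have equal mass. If $\eta_1$ is small enough, normalizing each factor gives $\hat b\in\mathbb L(G)$ with $\hat b\le e^{KM}b^t$. Then also $\hat b\le e^{KM}b^{(i)}$ for every $i$.

It follows that $\mathrm{KL}(\hat b_\alpha\|b^t_\alpha)$ and $\mathrm{KL}(\hat b_\alpha\|b^{(i)}_\alpha)$ are at most $KM$. By the chain rule, $c_{i\alpha}$ times the latter bounds the terms of $I(\hat b)$ from the rows $(i,\alpha,\cdot)$. Hence $I(\hat b)\le KM$. By Claim 1 and (10),

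$$D(\nu^t)\le D_\epsilon\le V+\epsilon(\bar H+KM),$$

which is the first assertion for small $\eta_1$.

By (10), $b_\epsilon$ minimizes $I$ over $\mathbb L(G)$, so $I(b_\epsilon)\le KM$. Pinsker's inequality gives the second assertion. ∎
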